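# The Limits of Geometry-induced Regularization at Least-Squares Minimizers of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The local dimension of a ReLU network is the rank of the differential of its outputs on a sample with respect to its parameters. Bona-Pellissier, Malgouyres and Bachoc proposed that the geometry of these networks regularizes this quantity, whatever the learning algorithm. We study how strong this effect can be at global minimizers of the squared loss, for scalar outputs.

For $n$ distinct inputs and almost all labels, every global minimizer has local dimension at least $\min(n,w+1)$, where $w$ is the smallest hidden width. With one hidden layer of $N$ neurons and generic inputs in $\mathbb R^d$, it is also at least $\min(n,\lfloor d(N-6)/3\rfloor)$.

We then construct open sets of datasets on which all global minimizers are regularized. With one hidden layer, they show that the constant $1/3$ is optimal as $d,N\to\infty$. With planar inputs and two hidden layers of width $w\ge3$, all global minimizers have local dimension at most $45w$, although other parameters reach $w(w-1)$ on the same sample. Finally, for a family of univariate architectures of arbitrary depth ending in two hidden layers of width one, the lower semicontinuous local dimension of all global minimizers equals $2$.

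## 1 Introduction

Section 1.1 recalls the context and Section 1.2 formulates the question. The results are summarized in Section 1.3 and compared with the literature in Section 1.4.

### 1.1 On Geometry-induced Regularization

Fix an architecture and a sample $X$. The *image set* $\{f_\theta(X)\mid\theta\text{ varies}\}$ of a ReLU network is a union of pieces of different dimensions. The dimension of the piece parameterized near $\theta$ is the *local dimension* $\operatorname{rank}(\mathbf Df_\theta(X))$.

Bona-Pellissier, Malgouyres and Bachoc (2024), hereafter BMB, compare the image set with the polytope of $\ell^1$ regularization, the local dimension playing the role of sparsity. They prove that a local minimizer of the loss is also a local minimizer under a constraint of the form "local dimension at most $k$". In their statements, $k$ is the local dimension of the minimizer itself. The strength of the regularization is therefore left undetermined.

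### 1.2 The Local Dimension of Global Minimizers

Local minimizers cannot settle this point. If the last hidden layer is strictly inactive on $X$ and the output bias is the mean label, we always obtain a local minimizer of local dimension $1$. Whether it is reached depends on the algorithm.

Global minimizers of the squared loss are determined by the geometry alone, since they realize the projection of the labels onto the image set. For a polytope, the effect of such a projection is as strong as possible: every vertex is the projection of an open set of labels. We ask the corresponding question for networks.

> How small can the local dimension of the global minimizers be, on a non-negligible set of datasets?

The labels of a small teacher network do not answer it. Once they are perturbed, the unused neurons serve to fit the perturbation.

### 1.3 Main Contributions and Organization of the Paper

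All results concern scalar outputs and the squared loss. The notations are in Section 2.

- In Section 3.1, we prove the lower bound $\min(n,w+1)$ at any depth, for distinct inputs and almost all labels (Theorem 2).

- In Section 3.2, we consider shallow networks and generic inputs. A fit of local dimension $k$ can be reproduced with fewer than $3k/d+6$ neurons (Proposition 4). For almost all labels, global minimizers therefore have local dimension at least $\min(n,\lfloor d(N-6)/3\rfloor)$. We also quantify the suboptimality of any parameter below this level (Theorem 5).

- In Section 4.1, we show that the constant $1/3$ is asymptotically optimal (Theorem 7).

- In Section 4.2, we show that no bound proportional to the number of parameters survives with two hidden layers. For the architecture $(2,w,w,1)$, Theorem 2 is optimal up to an absolute constant (Theorem 8).

- In Section 4.3, we attain the bound of Theorem 2 exactly, for univariate networks of any depth $L\ge4$ that end in a bottleneck (Theorem 9).

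The examples are constructed, and we make no claim about natural data. The proofs are gathered in Appendices A and B.

### 1.4 Related Works

The local dimension is the batch functional dimension of Grigsby et al. (2025). Much of the literature concerns its largest or typical value. Lim et al. (2019) compute the dimension of the whole image set of a shallow network. Grillo and Montúfar (2026) study identifiability and functional dimension for deep architectures. Karhadkar et al. (2023) show that most activation regions have full rank under mild overparameterization. Alexandr and Montúfar (2025) describe equations of the individual pieces. Our question is which pieces can contain the best fits.

The closest results concern other activations. For linear networks, the image set is a determinantal variety, and generic labels do not project onto its low-rank strata (see Trager et al., 2020). For polynomial activations, Shahverdi et al. (2025) show that subnetworks contain *critical points* for open sets of data. Beyond small examples such as the one-neuron network of BMB, we know of no earlier quantitative answer for global minimizers of ReLU networks.

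Our proofs borrow the following ideas.

- Testing optimality with an unused neuron is classical (e.g., Haeffele and Vidal, 2017).
- Fitting $d$ points with a thin slab is due to Baum (1988). Bubeck et al. (2020) implement it with four ReLU neurons, and we use a three-neuron variant.
- The genericity argument in Proposition 4 is of a kind familiar in matroid theory (Lovász, 1977).
- Grouping neurons along a common limiting hyperplane appears in the study of limits of shallow networks (Dereich et al., 2024; see also Lindsey, 2026).
- Rolnick and Kording (2020) locate a layer through the bends it creates in later layers.
- The zigzags of Theorem 9 follow Serra et al. (2018).

## 2 ReLU Networks and Notations

### 2.1 Architecture and Objective

We consider fully-connected networks $f_\theta$ with biases and widths $(N_0,\dots,N_{L-1},1)$. The hidden layers use $\sigma(t)=\max(t,0)$, and the output layer is affine. We write $d=N_0$ and $w=\min(N_1,\dots,N_{L-1})$.

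A dataset is a pair $(X,Y)$, with $X=(x^{(1)},\dots,x^{(n)})\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^n$. The objective is
$$\mathcal L(\theta)=\|f_\theta(X)-Y\|^2 .$$

### 2.2 Local Dimensions

A parameter is *regular* for $X$ if no hidden pre-activation vanishes at an example. We use the following facts (BMB, Theorem 1 and Appendix A.1).

- Regular parameters are dense. According to their activation pattern $a$, they split into finitely many open sets $\widetilde{\mathcal U}_a$.
- On $\widetilde{\mathcal U}_a$, the map $\theta\mapsto f_\theta(X)$ is polynomial. Its differential reaches its largest rank $r_a$ on an open dense subset $\mathcal U_a$.

As in BMB, $\dim^-(\theta,X)$ and $\dim^+(\theta,X)$ are the smallest and the largest $r_a$ such that $\theta$ lies in the closure of $\mathcal U_a$. Both equal $\operatorname{rank}(\mathbf Df_\theta(X))$ almost everywhere. Our lower bounds hold for $\dim^-$, hence for both.

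**Lemma 1.**

1. *If $\operatorname{rank}(\mathbf Df_\theta(X))\le k$ at all regular parameters of an open set $\mathcal O$, then $\dim^+\le k$ on $\mathcal O$, and $\dim^-\le k$ on its closure.*
2. *The set $\mathcal I_k=\{f_\theta(X)\mid\dim^-(\theta,X)\le k\}$ is contained in a semialgebraic set of dimension at most $k$.*

## 3 Lower Bounds on the Local Dimension

### 3.1 Networks of Arbitrary Depth

**Theorem 2.** *Consider any architecture and any sample of $n$ distinct examples. For Lebesgue-almost every $Y$, every global minimizer $\theta$ of $\mathcal L$ satisfies*
$$\dim^-(\theta,X)\ge\min(n,w+1).$$

Lemma 1 and Theorem 2 are proved in Appendices A.1 and A.2.

The theorem marks a difference with $\ell^1$ regularization. The lowest-dimensional pieces of the image set of a wide network almost never contain a best fit.

### 3.2 The Shallow Case

We now consider the architecture $(d,N,1)$, whose local dimension never exceeds $N(d+1)+1$. For $a\in\{0,1\}^{N\times n}$ with columns $a_i$, we set
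$$J_i=\bigl(1,\ a_i\otimes(x^{(i)},1)\bigr)\in\mathbb R^{1+N(d+1)}.\tag{1}$$

**Definition 3.** The sample $X$ is *generic* if the following two conditions hold.

- **(G1)** Any $d+1$ or fewer examples are affinely independent.
- **(G2)** For every $a\in\{0,1\}^{N\times n}$ and $I\subseteq\{1,\dots,n\}$, the rank of $(J_i)_{i\in I}$ is the largest possible over all samples in $\mathbb R^{d\times n}$.

These conditions fail only on a proper algebraic subset. A sample drawn from a density is thus almost surely generic.

**Proposition 4.** *Let $X$ be generic and let $\dim^-(\theta,X)=k$. Any vector that differs from $f_\theta(X)$ in at most $q$ coordinates is the output on $X$ of a shallow network with fewer than $3(k+q)/d+6$ hidden neurons.*

Conversely, a network with $m$ hidden neurons has local dimension at most $m(d+1)+1$. On generic samples, constraining the local dimension and constraining the width thus allow the same fits, up to constant factors and a bounded number of neurons.

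**Theorem 5.** *Consider the architecture $(d,N,1)$ and a generic sample, and let $K=\lfloor d(N-6)/3\rfloor$.*

1. *For every $Y$ and every $\theta$ with $k=\dim^-(\theta,X)<K$,*
$$\inf\mathcal L\ \le\ \max\Bigl(0,\,1-\frac{K-k}{n}\Bigr)\,\mathcal L(\theta).$$
2. *For almost every $Y$, every global minimizer satisfies $\dim^-(\theta,X)\ge\min(n,K)$.*

Proposition 4 and Theorem 5 are proved in Appendix A.3. The first item applies in particular to local minimizers, and gives a quantitative form to the trade-off between loss and regularity described by BMB.

## 4 Datasets That Force a Small Local Dimension

We now show that the regularization allowed by Section 3 does occur. In the first two examples, it occurs in the following strong sense.

**Definition 6.** A dataset *forces dimension at most $k$* if $\mathcal L$ attains its infimum and, for some $\delta>0$, every $\theta$ with $\mathcal L(\theta)<\min\mathcal L+\delta$ satisfies $\dim^+(\theta,X)\le k$.

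On such a dataset, any algorithm that minimizes the loss accurately enough returns a regularized network. By Lemma 1, the image set itself has dimension at most $k$ near the best fits.

### 4.1 One Hidden Layer

**Theorem 7.** *Consider the architecture $(d,N,1)$, with $d\ge2$ and $N\ge3$. There is a non-empty open set of datasets that force dimension at most*
$$N\bigl(\lfloor d/3\rfloor+2\bigr)+3d,$$
*and on whose samples the largest local dimension is $N(d+1)+1$.*

The proof is in Appendix B.2. After division by $N(d+1)+1$, this bound and the bound $K$ of Theorem 5 both tend to $1/3$ as $d,N\to\infty$. Asymptotically, geometry can therefore remove two thirds of the $N(d+1)+1$ dimensions of a shallow network. On generic samples with $n\ge K$, and for almost all labels, it cannot remove more.

The sample consists of a dense cloud with labels close to zero, surrounded by $N$ clusters of slightly more than $d/3$ points. A neuron that avoids the cloud serves one cluster. Neurons that cross the cloud must cancel each other there, so that at least three of them are spent on at most $d$ points.

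### 4.2 Two Hidden Layers

**Theorem 8.** *Consider the architecture $(2,N_1,N_2,1)$, with $N_1\ge3$ and $N_2\ge2$. There is a non-empty open set of datasets that force dimension at most*
$$37N_1+6N_2+6,$$
*and on whose samples the largest local dimension is at least $(N_1-1)N_2$.*

The proof is in Appendix B.3. For $N_1=N_2=w$, the bound is at most $45w$, which matches Theorem 2 up to a constant. Geometry alone then reduces the local dimension to the order of the square root of the number of parameters. With the same planar inputs and one hidden layer, Theorem 2 gives $\min(n,N+1)$ out of at most $3N+1$. The stronger regularization is thus an effect of depth.

In Theorems 7 and 8, the sample size depends only on the architecture. It comes from a compactness argument, and we give no explicit bound on it.

### 4.3 Deep Networks with a Bottleneck

**Theorem 9.** *Let $L\ge4$, and consider the architecture $(1,N_1,\dots,N_{L-3},1,1,1)$, with $N_1,\dots,N_{L-3}\ge3$. There is a non-empty open set of datasets for which global minimizers exist and all satisfy $\dim^-(\theta,X)=2$.*

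The proof is in Appendix B.4. Here $w=1$, so Theorem 2 is attained exactly. In particular, its bound cannot be replaced by one that tends to infinity with the depth, the largest width or the number of parameters alone. Unlike the two previous theorems, this one makes no statement on $\dim^+$.

## 5 Conclusion and Perspectives

We have determined how small the local dimension of least-squares minimizers can be on non-negligible sets of data, in two main cases. For large shallow networks in high dimension, and samples large enough for the maximum $N(d+1)+1$ to be possible, the answer is asymptotically one third of this maximum. For planar inputs, two hidden layers of width $w$ and more than $w$ examples, it is of order $w$, out of order $w^2$.

Several questions remain open. We do not know the correct order for three or more hidden layers of equal width. It would be useful to know how many examples the constructions really need. Finally, nothing here indicates whether noisy samples from a fixed distribution can force a comparable reduction.

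## Appendix A. Proofs of Sections 2 and 3

We use standard facts on semialgebraic sets (Bochnak et al., 1998, Sections 2.2 and 2.8). Sets defined by first-order formulas over the reals are semialgebraic. A non-empty semialgebraic set $S$ satisfies $\dim\overline S=\dim S$ and $\dim(\overline S\setminus S)<\dim S$. A semialgebraic subset of $\mathbb R^m$ has positive measure if and only if it has dimension $m$, if and only if it has non-empty interior.

### A.1 Proof of Lemma 1

Every $\mathcal U_a$ that meets $\mathcal O$ has $r_a\le k$. A point of $\mathcal O$ lies only in closures of such sets. A point of $\overline{\mathcal O}$ lies in the closure of at least one of them, because the finite union $\bigcup_a\mathcal U_a$ is dense. This proves the first item.

The image of $\mathcal U_a$ under $\theta\mapsto f_\theta(X)$ is semialgebraic. By the constant rank theorem, it is a countable union of manifolds of dimension $r_a$, so it has dimension $r_a$. By continuity, $\mathcal I_k$ is covered by the closures of the images with $r_a\le k$. ∎

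### A.2 Proof of Theorem 2

Let $k=\min(n,w+1)-1$, and let $\theta$ be a global minimizer with $\dim^-(\theta,X)\le k$. We show that $Y$ belongs to a null set that does not depend on $\theta$.

Call a hidden layer *full* if the activations of its neurons on $X$, together with $\mathbf 1$, are linearly independent in $\mathbb R^n$. The last hidden layer is not full. Otherwise, these $N_{L-1}+1>k$ vectors would remain independent near $\theta$, and they are partial derivatives of $f_\theta(X)$.

Let $\ell\le L-2$ be the last full layer, with $\ell=0$ if there is none. Let $h(x)$ be the output of layer $\ell$, with $h(x)=x$ if $\ell=0$.

In every later hidden layer, some neuron is, on $X$, an affine combination of the others. We transfer its outgoing weights to the other neurons and to the next biases. This changes no activation on $X$, and leaves one neuron with zero outgoing weights in each of the layers $\ell+1,\dots,L-1$.

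We let the first of these neurons compute $\sigma(A\circ h)$, for an arbitrary affine function $A$, and we let each following one copy its predecessor. Hence
$$f_\theta(X)+t\,\sigma(A\circ h)(X)$$
belongs to the image set for all $t\in\mathbb R$. By optimality, $Y-f_\theta(X)$ is orthogonal to all the vectors $\sigma(A\circ h)(X)$.

Let $\Pi$ be the partition of the examples according to the value of $h$, and let $V_\Pi$ be the space of vectors that are constant on its blocks. The vectors $\sigma(A\circ h)(X)$ span $V_\Pi$. Indeed, a linear form separating the values of $h$, shifted by successive thresholds, gives a triangular basis. Since $f_\theta(X)\in V_\Pi$, it is the orthogonal projection of $Y$ onto $V_\Pi$.

We have $\dim V_\Pi=n$ if $\ell=0$, and $\dim V_\Pi\ge N_\ell+1$ otherwise. In both cases $\dim V_\Pi>k$, so $\mathcal I_k\cap V_\Pi$ is negligible in $V_\Pi$ by Lemma 1. The labels whose projection falls in this set form a null set. There are finitely many partitions, which concludes the proof. ∎

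### A.3 Proofs of Proposition 4 and Theorem 5

**Proof of Proposition 4.** Choose $a$ such that $\theta\in\overline{\mathcal U_a}$ and $r_a=k$. Let
$$T=\Bigl\{\Bigl(c+\sum_{u=1}^N a_{ui}A_u(x^{(i)})\Bigr)_{i\le n}\ \Big|\ c\in\mathbb R,\ A_u\text{ affine}\Bigr\}.$$
On $\widetilde{\mathcal U}_a$, the range of the differential is contained in $T$, with equality when no output weight vanishes. Thus $k=\dim T=\operatorname{rank}(J_i)_{i\le n}$, with $J_i$ as in (1). The outputs of the parameters of $\widetilde{\mathcal U}_a$ lie in $T$, so $f_\theta(X)\in T$ by continuity.

*Step 1: splitting the rank.* Let $Z$ be the set of indices $i$ such that $J_i$ is not in the span of the other vectors, and let $I$ be its complement. Every linear relation among the $J_i$ is supported on $I$. Hence $k=|Z|+\dim E$, where $E=\operatorname{span}(J_i)_{i\in I}$. Moreover, removing any one vector from $(J_i)_{i\in I}$ leaves its span equal to $E$.

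Fix $i\in I$ and replace $x^{(i)}$ by $x^{(i)}+\xi$. By (G2), the rank of $(J_i)_{i\in I}$ cannot increase, so the modified vector still lies in $E$. Subtracting $J_i$ gives
$$(0,\ a_i\otimes(\xi,0))\in E\qquad\text{for all }i\in I,\ \xi\in\mathbb R^d.$$
If $m$ is the rank of $(a_i)_{i\in I}$, we deduce that
$$|Z|+dm\le k.\tag{2}$$

*Step 2: the examples in $I$.* Choose $m$ rows of $a$ whose restrictions to $I$ span the restrictions of all rows. On $I$, we can then write $f_\theta(x^{(i)})=c+\sum_u a_{ui}A_u(x^{(i)})$, with the sum over these $m$ rows only.

Any parameter of $\widetilde{\mathcal U}_a$ provides an affine function $z_u$ that is positive at $x^{(i)}$ when $a_{ui}=1$ and negative otherwise. For $M$ large, the function
$$\sigma(Mz_u+A_u)-\sigma(Mz_u)$$
equals $a_{ui}A_u(x^{(i)})$ at every example. So $2m$ neurons reproduce $f_\theta(X)$ on $I$.

*Step 3: the remaining examples.* The difference $e$ between the target vector and the output of these $2m$ neurons, bias $c$ included, has at most $|Z|+q$ non-zero coordinates. We split them into fewer than $(|Z|+q)/d+2$ groups, each of at most $d$ examples on which $e$ has constant sign.

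Consider one group. By (G1), some affine function $A$ equals $|e_i|$ on the group. Also by (G1), some affine function $z$ vanishes on the group and at no other example. Indeed, each other example excludes only a proper subspace of the affine functions vanishing on the group. For $M$ large, the function
$$\sigma(Mz+A)+\sigma(Mz-A)-2\sigma(Mz)$$
equals $|e_i|$ on the group and $0$ at the other examples. We add it with the appropriate sign.

By (2), the total number of neurons is less than $2m+3(|Z|+q)/d+6\le3(k+q)/d+6$. ∎

**Proof of Theorem 5.** Let $q=\min(n,K-k)$. In $f_\theta(X)$, replace the $q$ coordinates with the largest squared errors by their labels. The resulting vector has loss at most $(1-q/n)\mathcal L(\theta)$. By Proposition 4, it needs fewer than $3K/d+6\le N$ neurons. This proves the first item.

It follows that a global minimizer with $\dim^-(\theta,X)<\min(n,K)$ has zero loss. Then $Y\in\mathcal I_{n-1}$, which is a null set by Lemma 1. ∎

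## Appendix B. Proofs of Section 4

### B.1 Two Preliminary Lemmas

Let $f^*$ be a function implemented by the architecture. A sample $X$ is *$\varepsilon$-close* to $X^*$ if corresponding examples are at distance less than $\varepsilon$. We say that $(X^*,\varepsilon)$ is *$k$-rigid* if $\operatorname{rank}(\mathbf Df_\theta(X))\le k$ whenever $X$ is $\varepsilon$-close to $X^*$, $\theta$ is regular for $X$, and $|f_\theta-f^*|<\varepsilon$ on $X$.

**Lemma 10.** *If $(X^*,\varepsilon)$ is $k$-rigid, there is a non-empty open set of datasets, with samples $\varepsilon$-close to $X^*$, that force dimension at most $k$.*

**Proof.** Let $\mathcal D$ be the set of datasets such that $X$ is $\varepsilon$-close to $X^*$, $\|Y-f^*(X)\|<\varepsilon/3$, and $\mathcal L$ attains its infimum. On $\mathcal D$, we have $\min\mathcal L<\varepsilon^2/9$. Moreover, $\mathcal L(\theta)<4\varepsilon^2/9$ implies $\|f_\theta(X)-f^*(X)\|<\varepsilon$. By Lemma 1, every dataset of $\mathcal D$ forces dimension at most $k$.

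Since $\mathcal D$ is semialgebraic, it remains to show that it has positive measure. Fix $X$, and let $S$ be the intersection of the image set with the open ball of radius $\varepsilon/3$ around $f^*(X)$. It is non-empty and semialgebraic.

The closure of $\overline S\setminus S$ has smaller dimension than $S$, so it misses some $y\in S$. The image set therefore meets a small closed ball around $y$ in a compact set. Consequently, every $Y$ close enough to $y$ has a nearest point in the image set. Each slice of $\mathcal D$ thus contains a ball, and Fubini's theorem concludes. ∎

A sequence of finite sets $X_j$ *fills* an open set $\Omega$ if every open ball in $\Omega$ meets $X_j$ for all large $j$. By evaluating at sample points that converge to the vertices of a simplex, we obtain:

$(\ast)$ *If affine functions $A_j$ are bounded in absolute value by $\varepsilon_j$ at the points of $X_j$ in a fixed ball of $\Omega$, then their coefficients are $O(\varepsilon_j)$.*

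The next lemma makes no boundedness assumption on the weights. We normalize affine functions by the Euclidean norm of their coefficients.

**Lemma 11.** *Let $\Omega$ be open and convex, let $X_j$ fill $\Omega$, and let $\varphi$ be continuous on $\Omega$. Consider*
$$\varphi_j=A_j+\sum_{u=1}^N c_{uj}\,\sigma(z_{uj}),$$
*where $A_j$ and $z_{uj}$ are affine, $z_{uj}$ has norm $1$, and $z_{uj}\to z_u$. Assume that $\max_{X_j\cap\Omega}|\varphi_j-\varphi|\to0$. Then $\varphi$ is affine on each connected component of $\Omega\setminus\bigcup_u\{z_u=0\}$.*

*Moreover, let $H$ be a hyperplane meeting $\Omega$, with a chosen side. Let $G_H$ be the possibly empty group of neurons $u$ with $\{z_u=0\}=H$, and let $\eta_u$ be the sign of $z_u$ on the chosen side. Then*
$$\sum_{u\in G_H}\eta_u\,c_{uj}\,z_{uj}\tag{3}$$
*converges. At every point of $H\cap\Omega$ lying on no other hyperplane $\{z_u=0\}$, the limit equals the jump of $\varphi$, that is, its affine piece on the chosen side minus its affine piece on the other side.*

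**Proof.** For a component $C$, let $A_j^C=A_j+\sum_{u:\,z_u>0\text{ on }C}c_{uj}z_{uj}$. On any closed ball in $C$, we have $\varphi_j=A_j^C$ for large $j$. Evaluating near the vertices of a simplex shows that $A_j^C$ converges. Evaluating near an arbitrary point of $C$ shows that the limit equals $\varphi$ on $C$.

If $C$ and $C'$ are the components on the two sides of the point considered, then $A_j^C-A_j^{C'}$ is the sum (3). ∎

**Common setting for Theorems 7 and 8.** In each proof, we specify $f^*$, a finite set $F$ and a bounded open set $\Omega$. We take non-empty finite sets $C_j\subset\Omega$ that fill $\Omega$, and we put
$$X_j^*=F\cup C_j,\qquad\rho_j=\operatorname{dist}(C_j,\partial\Omega),\qquad\varepsilon_j=\rho_j/j .$$
By Lemma 10, it suffices to prove that $(X_j^*,\varepsilon_j)$ is $k$-rigid for all large $j$.

If this fails, then for infinitely many $j$ there are a sample $X_j$, $\varepsilon_j$-close to $X_j^*$, and a regular parameter $\theta_j$ of rank greater than $k$, with
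$$|f_{\theta_j}-f^*|<\varepsilon_j\quad\text{on }X_j.\tag{4}$$
These samples fill $\Omega$. We reach a contradiction by showing that the rank is at most $k$ along a subsequence. We extract subsequences without changing notation, and all statements are for large $j$.

### B.2 Proof of Theorem 7

**Construction.** Let $P$ be a regular $N$-gon centered at the origin, in the plane of the first two coordinates. Let $\Gamma$ consist of its vertices and the signed basis vectors $\pm e_3,\dots,\pm e_d$. Let $\Omega$ be the interior of $\operatorname{conv}\Gamma$.

Denote by $m_u$ the midpoints of the edges of $P$. For a small $\tau>0$, set
$$p_u=(1+2\tau)m_u,\qquad\zeta_u(x)=\frac{\langle m_u,x\rangle}{\|m_u\|^2}-1-\tau .$$
Then $\zeta_u$ is positive at $p_u$, negative on $\overline\Omega$, and negative at $p_v$ for $v\ne u$. Also, $(p_u+p_v)/2\in\Omega$ for $v\neq u$.

Let $s=\lfloor d/3\rfloor+1$. We choose a cluster $Z_u$ of $s$ points near each $p_u$, in such a way that:

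- the above signs persist on the clusters;
- every segment joining points of two different clusters meets $\Omega$;
- no hyperplane contains more than $d$ points of $Z=\bigcup_uZ_u$.

We take $F=\Gamma\cup Z$ and $f^*=\sum_u\sigma(\zeta_u)$. This function is positive on $Z$ and vanishes on a neighborhood of $\overline\Omega$.

**Step 1: neurons that cross $\Omega$.** Write $f_{\theta_j}$ as in Lemma 11. Call a neuron *outer* if $z_u$ has no zero in $\Omega$. The identity $\sigma(z)=\sigma(-z)+z$ lets us reverse any neuron at the price of changing $A_j$. We may thus assume that outer neurons have $z_u<0$ on $\Omega$, and that the neurons of a group $G_H$ all have the same limit.

Since $f^*=0$ on $\Omega$, Lemma 11 gives $\sum_{u\in G_H}c_{uj}z_{uj}\to0$ for every $H$ meeting $\Omega$. The contribution $\sum_{u\in G_H}c_{uj}\sigma(z_{uj})$ of the group therefore tends to $0$, uniformly on compact sets disjoint from $H$.

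If $|G_H|\le2$, the contribution tends to $0$ uniformly on all compact sets. Indeed, when the coefficients have the same sign, $\sum_{G_H}|c_{uj}|$ is at most twice the norm of $\sum_{G_H}c_{uj}z_{uj}$. When two coefficients have opposite signs, the contribution is bounded in absolute value by $|\sum_{G_H}c_{uj}z_{uj}|$, because $\sigma$ is positively homogeneous and $1$-Lipschitz.

Applying $(\ast)$ on a closed ball of $\Omega$ that avoids all the limiting hyperplanes, we also obtain $A_j\to0$.

**Step 2: all neurons are outer.** Let $t$ be the number of groups with at least three neurons. Their hyperplanes contain at most $td$ points of $Z$. So at least $N-td/s$ clusters contain a point $x$ outside these hyperplanes.

At the example of $X_j$ corresponding to such an $x$, the output tends to $f^*(x)>0$. By Step 1, some outer neuron must satisfy $z_u(x)\ge0$. An outer neuron cannot be non-negative at points of two different clusters, since the segment between them meets $\Omega$. There are at most $N-3t$ outer neurons, so
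$$N-3t\ge N-td/s.$$
As $d/s<3$, we get $t=0$.

Every cluster then needs its own outer neuron. So all $N$ neurons are outer and, after renumbering, $z_u<0$ on $Z_v$ for $v\ne u$. On the examples corresponding to $Z_u$, the term $c_{uj}\sigma(z_{uj})$ has positive limits. Hence $z_u$ is not constant, and for some constant $c>0$,
$$c_{uj}\ge c\qquad\text{and}\qquad\|\nabla z_{uj}\|\ge c.\tag{5}$$

**Step 3: no neuron reaches the cloud.** We now have $f_{\theta_j}=A_j$ on a fixed ball of $\Omega$. By (4) and $(\ast)$, $A_j=O(\varepsilon_j)$.

At the examples corresponding to $\Gamma$, the sum $\sum_uc_{uj}\sigma(z_{uj})$ is therefore $O(\varepsilon_j)$. Its terms are non-negative, and $z_{uj}$ is $1$-Lipschitz. By (5), there is a constant $C$ such that $z_{uj}\le C\varepsilon_j$ on $\Gamma$, and hence on $\Omega$.

An example corresponding to a point of $C_j$ is at distance at least $\rho_j-\varepsilon_j$ from $\partial\Omega$. At this example,
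$$z_{uj}\le C\varepsilon_j-c(\rho_j-\varepsilon_j)<0 .$$
All these examples thus share one activation pattern. Their rows in the Jacobian matrix depend affinely on $x$, so they span a space of dimension at most $d+1$. Counting one for each other example, the rank is at most
$$d+1+|Z|+|\Gamma|=N(s+1)+3d-3 .$$
This is the required contradiction.

**The largest local dimension.** Cut $\Omega$ into $N+1$ slabs by $N$ parallel hyperplanes. For large $j$ and any sample $\varepsilon_j$-close to $X_j^*$, each slab contains $d+1$ affinely independent examples. A slight shift makes the hyperplanes avoid the sample. For neurons on these hyperplanes with a common orientation, the space $T$ of Appendix A.3 has dimension $N(d+1)+1$. ∎

### B.3 Proof of Theorem 8

**Construction.** Consider a regular $N_1$-gon, with edges indexed modulo $N_1$. Let $\Lambda_u$ be the line of edge $u$, and let $\zeta_u$ be the signed distance to $\Lambda_u$, positive on the outer side. We take the polygon so large that $\zeta_{u'}<0$, for all $u'\ne u$, on the closed outward normal segment of length $2$ at the midpoint of edge $u$.

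Let $D_u$ be the open disc of radius $r\le1/10$ centered at the corner $\Lambda_u\cap\Lambda_{u+1}$. We choose $r$ so small that:

- **(a)** $\zeta_{u'}<0$ on $\overline{D_u}$ for $u'\notin\{u,u+1\}$;
- **(b)** no line meets three discs;
- **(c)** $\zeta_u+\lambda\zeta_{u+1}<0$ on $D_{u'}$, for all $u'\ne u$ and $\lambda\in[1/2,2]$.

Condition (c) can be met because, at any other corner, $\zeta_u$ and $\zeta_{u+1}$ are non-positive and not both zero.

Choose $\tau>0$ so small that $D_u$ contains the four *marked points* defined by
$$(\zeta_u,\zeta_{u+1})\in\{(0,\tau),\ (0,2\tau),\ (\tau,0),\ (2\tau,0)\}.$$
Set $t_1=\tau$ and $t_2=2\tau$, and take distinct $t_3,\dots,t_{N_2}$ in $(1,2)$. The target is
$$f^*=\sum_{v=1}^{N_2}\sigma\Bigl(\sum_{u=1}^{N_1}\sigma(\zeta_u)-t_v\Bigr).$$

Let $\gamma_u$ be the point of the normal segment of edge $u$ where $\zeta_u=1$. For $u=1,2$, let $R_u$ be a thin open rectangle along this segment, on which $\zeta_u$ ranges over $(\tau/2,2)$, and on whose closure all other $\zeta_{u'}$ are negative. We take
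$$F=\{\gamma_1,\dots,\gamma_{N_1}\},\qquad\Omega=R_1\cup R_2\cup D_1\cup\dots\cup D_{N_1}.$$

We write
$$f_{\theta_j}=b_j+\sum_{v=1}^{N_2}c_{vj}\,\sigma(g_{vj}),$$
where each $g_{vj}$ is an affine function of the first-layer outputs $\sigma(z_{uj})$. After rescaling, $z_{uj}$ has norm $1$, and we may assume that it converges to some $z_u$.

**Step 1: the discs determine the first layer.** Let $p$ be a marked point, given by $\zeta_u=0$ and $\zeta_{u'}=t_i$, with $u'=u\pm1$ and $i\in\{1,2\}$. Near $p$, the jump of $f^*$ across $\Lambda_u$ is $(i-1)\zeta_u$ on one side of $p$, and $i\zeta_u$ on the other.

Suppose that none of $z_1,\dots,z_{N_1}$ vanishes at $p$. Then all the $g_{vj}$ are affine on a fixed small disc around $p$, and Lemma 11 applies to $f_{\theta_j}$ on this disc. The jump across $\Lambda_u$ is then the same at all but finitely many points, a contradiction. So the $N_1$ sets $\{z_u=0\}$, each a line or empty, cover the $4N_1$ marked points.

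A line contains at most two marked points of each disc, and hence at most four in total by (b). The covering sets are therefore $N_1$ distinct lines, each with exactly four marked points.

Such a line contains two marked points of some $D_u$ and meets another disc. If it were neither $\Lambda_u$ nor $\Lambda_{u+1}$, its equation would be $\zeta_u+\lambda\zeta_{u+1}=t$, with $t>0$ and $\lambda\in[1/2,2]$. This is excluded by (c). The limiting lines are thus exactly $\Lambda_1,\dots,\Lambda_{N_1}$.

After renumbering, rescaling and using $\sigma(z)=\sigma(-z)+z$, we can write
$$g_{vj}=A_{vj}+\sum_u\omega_{vuj}\,\sigma(\zeta_{uj}),\qquad\zeta_{uj}\to\zeta_u .\tag{6}$$
Here $A_{vj}$ is affine and $\zeta_{uj}$ is a non-zero multiple of $z_{uj}$. No bound on $A_{vj}$ or $\omega_{vuj}$ is known yet.

**Step 2: the rectangles determine the second layer inside the polygon.** Let $u\in\{1,2\}$. On $R_u$, the function $g_{vj}$ coincides with the affine function
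$$g^u_{vj}=A_{vj}+\omega_{vuj}\zeta_{uj},$$
so Lemma 11 applies on $R_u$. There, $f^*$ has the non-zero jump $\zeta_u-t_v$ across each of the $N_2$ lines $\{\zeta_u=t_v\}$. Each of these lines therefore receives exactly one of the $N_2$ neurons.

We obtain a permutation $\pi_u$ and signs $\eta_v^u$ such that
$$\eta_v^u\,c_{vj}\,g^u_{vj}\to\zeta_u-t_{\pi_u(v)} .$$
By definition of $\eta_v^u$, the function $\eta_v^ug^u_{vj}$ is positive at any fixed point where $\zeta_u>t_{\pi_u(v)}$. Hence $c_{vj}>0$. We absorb $c_{vj}$ into $g_{vj}$, which changes no activation pattern.

Consider a closed ball of $R_u$ on which $\zeta_u<\tau$. There, $f^*=0$, and the active second-layer neurons are those with $\eta^u_v=-1$. Each of them has a gradient tending to $-\nabla\zeta_u$, while the gradient of $f_{\theta_j}$ tends to $0$ by $(\ast)$. So there is no such neuron, and
$$b_j\to0,\qquad g^u_{vj}\to\zeta_u-t_{\pi_u(v)} .$$

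We number the neurons so that $\pi_1$ is the identity. For $u=1,2$, the function $A_{vj}$ equals $g^u_{vj}$ on the line $\{\zeta_{uj}=0\}$. Evaluating at the intersection of these two lines gives $\pi_2=\pi_1$. Evaluating also at one further point of each line gives
$$A_{vj}\to-t_v\quad\text{as affine functions}.\tag{7}$$

**Step 3: only two second-layer neurons can be active on the discs.** At the example corresponding to $\gamma_u$, we have
$$g_{vj}\le f_{\theta_j}-b_j\to f^*(\gamma_u)=2-3\tau .$$
At this example, (6) reduces to $g_{vj}=A_{vj}+\omega_{vuj}\zeta_{uj}$, with $A_{vj}\to-t_v>-2$ and $\zeta_{uj}\to1$. Hence $\omega_{vuj}\le4$ for all $u$ and $v$.

By (a), only $\zeta_{uj}$ and $\zeta_{u+1,j}$ can be positive on $D_u$, and both are at most $r+o(1)$ there. For $v\ge3$, (6) and (7) then give
$$g_{vj}\le-1+8r+o(1)<0\quad\text{on }D_u .$$

**Step 4: counting.** Among examples sharing a first-layer pattern, the gradient $\nabla_\theta f_\theta(x)$ is a fixed linear function of $(1,a(x))\otimes(x,1)$, where $a(x)$ is the second-layer pattern. If only $m$ second-layer neurons are ever active on these examples, their gradients span a space of dimension at most $3(m+1)$.

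Each disc carries at most four first-layer patterns, with $m\le2$. Each rectangle carries one, with $m\le N_2$. Adding the $N_1$ examples corresponding to $F$, the rank is at most
$$36N_1+6(N_2+1)+N_1 .$$
This is the required contradiction.

**The largest local dimension.** Cut an axis-parallel square of $\Omega$ by $N_1-1$ vertical lines $x_1=\alpha_u$ and $N_2$ horizontal lines $x_2=\beta_v$. For large $j$ and any sample $\varepsilon_j$-close to $X_j^*$, each box contains an example. A slight shift makes the lines avoid the sample.

Let the first layer consist of the neurons $\sigma(x_1-\alpha_u)$ and of one always-active neuron carrying $x_2$. Let the second layer have pre-activations $x_2-\beta_v$ and output weights $1$. The derivative with respect to the weight from $u$ to $v$ is $\sigma(x_1-\alpha_u)\mathbf 1_{x_2>\beta_v}$. Evaluated at one example per box, these $(N_1-1)N_2$ functions form a triangular system, so they are independent. ∎

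### B.4 Proof of Theorem 9

Let $g$ be the pre-activation of the neuron of layer $L-2$, and let $M=\prod_{\ell\le L-3}(N_\ell+1)$. Each layer multiplies the number of affine pieces by at most $N_\ell+1$. So $g$ always has at most $M-1$ breakpoints.

**Construction.** For $N\ge3$, let $\kappa=N+\frac12$. Consider the zigzag on $[0,1]$ that starts at $0$ and has $N+1$ pieces, each mapping onto $[0,1]$, with slopes $2\kappa,-\kappa,\kappa,-\kappa,\dots$. It is the sum of $2\kappa x$ and of one ReLU term per breakpoint $k_1,\dots,k_N$. The linear term merges with the third one:
$$2\kappa x-2\kappa\,\sigma(x-k_3)=2\kappa k_3-2\kappa\,\sigma(k_3-x).$$
So $N$ neurons suffice.

Composing such zigzags gives an admissible $g^*$, with $g^*(0)=0$, that crosses $1/2$ at $M$ points $t_1<\dots<t_M$ of $(0,1)$. Set $t_0=0$ and $t_{M+1}=1$. Call $(t_i,t_{i+1})$ the $i$-th *block*, for $0\le i\le M$, and let $100\eta$ be the length of the shortest block.

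In each block, we place two *end examples*, $t_i+\eta$ and $t_{i+1}-\eta$, and one *central example* at the midpoint. From left to right, their labels are $(1+\varepsilon,1-2\varepsilon,1+\varepsilon)$ in odd blocks, and $(-\varepsilon,2\varepsilon,-\varepsilon)$ in even blocks.

Let $Y^0$ equal $1$ on odd blocks and $0$ on even blocks. Let $V=\operatorname{span}(\mathbf 1,Y^0)$, and let $\widehat Y$ be the projection of $Y$ onto $V$. For $\varepsilon>0$ small, the following properties hold on a neighborhood of this dataset.

- Each example stays in its block. Consecutive end examples of adjacent blocks are less than $3\eta$ apart, and central examples are more than $45\eta$ away from end examples.
- $\|Y-Y^0\|<1/20$.
- $Y-\widehat Y$ is positive at the end examples of odd blocks and negative at those of even blocks.

For $\lambda$ large, $\sigma\bigl(1-\sigma(\lambda(g^*-\frac12))\bigr)$ equals $\mathbf 1-Y^0$ on the sample. The image set therefore contains $V$.

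**Step 1: the central examples are saturated.** Let $\theta$ satisfy $\mathcal L(\theta)\le\|Y-\widehat Y\|^2$. Then $\|f_\theta(X)-Y^0\|<1/10$.

Write $f_\theta=c+v\,\sigma(\alpha\sigma(g)+\beta)$ and $\tilde g=c+v(\alpha g+\beta)$. Since $f_\theta$ is not constant, it is obtained by clipping $\tilde g$ to an interval $[\mu^-,\mu^+]$. Both ends of this interval are finite only if $\alpha<0<\beta$. At each example, $\tilde g-\frac12$ has the sign of $Y^0-\frac12$ and absolute value greater than $2/5$.

So $\tilde g-\frac12$ has a zero in each of the $M$ gaps between the end examples of adjacent blocks. Choose one in each gap. There is a breakpoint strictly between any two consecutive chosen zeros, and these account for all the $M-1$ possible breakpoints.

Consequently, $\tilde g$ is affine between any central example $x$ and one of its neighboring chosen zeros. This interval has length more than $45\eta$, and contains an end example within $3\eta$ of the zero. Hence $|\tilde g(x)-\frac12|>6$, and $\tilde g(x)$ is clipped. Thus $f_\theta(x)=\mu^+$ in odd blocks and $f_\theta(x)=\mu^-$ in even blocks. In particular, $\alpha<0<\beta$.

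**Step 2: the best fit is $\widehat Y$.** By Step 1, $f_\theta(X)=y-e$, where $y\in V$ takes the values $\mu^\pm$ and $e$ vanishes at central examples. Moreover, $e\ge0$ in odd blocks and $e\le0$ in even blocks. Therefore
$$\langle Y-\widehat Y,\ f_\theta(X)-\widehat Y\rangle=-\langle Y-\widehat Y,e\rangle\le0,$$
and so
$$\mathcal L(\theta)\ge\|Y-\widehat Y\|^2+\|f_\theta(X)-\widehat Y\|^2 .$$
The global minimizers are thus exactly the parameters with $f_\theta(X)=\widehat Y$, and such parameters exist.

**Step 3: the local dimension.** At a global minimizer, every output equals $\mu^-$ or $\mu^+$. Each example thus satisfies $g\le0$ or $\alpha g+\beta\le0$.

For small $\delta>0$, lower the bias of $g$ by $\delta$, and lower $\beta$ by $2|\alpha|\delta$. The neuron of layer $L-2$ becomes strictly inactive on the examples of the first kind. The neuron of layer $L-1$ becomes strictly inactive on those of the second kind. Near the new parameter, the output is constant on each of these two fixed classes, so the rank is at most $2$. Letting $\delta\to0$, Lemma 1 gives $\dim^-(\theta,X)\le2$.

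Conversely, the last hidden activation is not constant on $X$, and this persists near $\theta$. Together with $\mathbf 1$, it gives two independent partial derivatives. Hence $\dim^-(\theta,X)=2$. ∎

## References

- Y. Alexandr and G. Montúfar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.
- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Bona-Pellissier, F. Malgouyres, and F. Bachoc. Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- S. Dereich, A. Jentzen, and S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. *SIAM Journal on Numerical Analysis*, 2024.
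- E. Grigsby, K. Lindsey, R. Meyerhoff, and C. Wu. Functional dimension of feedforward ReLU neural networks. *Advances in Mathematics*, 482, 2025.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
- K. Karhadkar, M. Murray, H. Tseran, and G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
- L.-H. Lim, M. Michałek, and Y. Qi. Best $k$-layer neural network approximations. arXiv:1907.01507, 2019.
- K. A. Lindsey. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.
- L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press, 1977.
- D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.
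- V. Shahverdi, G. L. Marchetti, and K. Kohn. Learning on a razor's edge: identifiability and singularity of polynomial neural networks. arXiv:2505.11846, 2025.
- M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.
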